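# Conditions on Projections for Temporal Difference-Like Methods to Converge On-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy TD(λ) converges for every choice of linear features, every Markov chain and every discount factor. It is the orthogonal member of the class of *natural algorithms* of Hutter, Yang-Zhao and Majeed, which solve obliquely projected Bellman equations. We ask which other members share its guarantee. For four or more real-analytic features, one of them constant, we prove that there are essentially none: a convergent projection must return the TD(λ) solution up to an additive constant. Every other projection diverges on a reversible, uniformly ergodic chain with the prescribed stationary distribution. The number four is sharp, and with three features an exception is possible only when the features lie on a conic. We also allow more equations than features. For $k$ algebraically independent features (apart from the constant) whose derivative has rank at least two, the smallest convergent system that does not contain the centred TD equations has exactly $k(k+1)/2-1$ equations.

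## 1 Introduction

A basic problem in reinforcement learning (RL) is to decide which methods with linear function approximation can be trusted in an unknown environment. Tsitsiklis and Van Roy showed that TD(λ) converges when states are sampled from the stationary distribution [TVR97]. Averagers and state aggregation converge because their projections are non-expansions in the maximum norm [Gor95, TVR96]. Bradtke and Barto read the TD equations as using the features as instruments [BB96], and Scherrer studied the oblique projections that arise from other test functions [Sch10].

Much is also known about failure. For a given sampling distribution there are features and a chain on which TD(0) diverges [TVR97, Theorem 3]. For a given environment there are exact criteria for TD and least-squares methods [PKBK22, WGP25], and there are constructions of safe sampling distributions and features [Kol11, GB20].

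The closest work is that of Hutter, Yang-Zhao and Majeed [HYM19]. They fix an oblique projection, let the environment vary, and tie convergence to the features having *flat extrema*. The transition densities in their argument need not preserve the distribution that defines the projection, so their obstruction is an off-policy one. It cannot apply to all natural algorithms on-policy, since TD(λ) converges there without flat extrema.

In this paper, we keep the stationary distribution fixed and ask which natural algorithms escape the obstruction. The usual contraction proof covers all discount factors only for the orthogonal projection. This does not settle the question, and Section 4 exhibits an oblique projection that always converges. Our main result is that such examples disappear once there are four features.

**Theorem 5.1 (informal).** *For at least four real-analytic features, one of them constant, a projection converges on-policy in all environments and for all discount factors if and only if it computes the TD(λ) solution up to an additive constant.*

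The test functions are only assumed to be square-integrable, and they may be tailored to the features and the stationary distribution. In particular, every bounded, positive, non-constant weighting of the TD update by the state loses the guarantee. We also determine how many extra equations it takes to dispense with the TD equations.

Sections 2 and 3 set up the notation and the algorithms, and Section 4 gives the exceptional example. Section 5 states the main results. Section 6 gives the criterion on which they rest, and Section 7 outlines the proof of Theorem 5.1. Complete proofs are in Appendices A and B.

## 2 Background and Notation

### 2.1 On-Policy RL in Continuous State Space

The state space $\mathcal S\subset\mathbb R^p$ is a compact box with non-empty interior, and $\mu$ is an almost everywhere (a.e.) positive probability density on it. Means, covariances and the inner product $\langle\cdot,\cdot\rangle_\mu$ refer to $\mu$. Functions that agree a.e. are identified.

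An *environment* consists of a bounded expected reward $R$ and a transition density $T$ **for which $\mu$ is stationary**. The operator $(P_Tf)(s)=\int T(s'|s)f(s')\,ds'$ is then a non-expansion of $L^2(\mathcal S,\mu)$. For $\gamma\in[0,1)$ the value function is $V=(I-\gamma P_T)^{-1}R$.

We call $T$ *regular* if $T(s'|s)/\mu(s')$ is symmetric, bounded and bounded away from zero. A regular chain is reversible and uniformly ergodic.

### 2.2 Linear Function Approximation

The features $\Phi=\{1,\phi_1,\dots,\phi_d\}$ are bounded and linearly independent, and $k=d+1\ge2$. We write $\phi=(\phi_1,\dots,\phi_d)^\top$, $\varphi_w=w^\top\phi$ and $\mathcal V=\operatorname{span}(\Phi)$. The mean-zero part of $\mathcal V$ is $\mathcal V_0$.

**Assumption 1.** The features are real-analytic on a neighbourhood of $\mathcal S$.

Polynomial, Fourier and Gaussian radial basis features satisfy this assumption. It implies that every level set of a non-constant $\varphi\in\mathcal V$ is null, so no such $\varphi$ has a flat extremum.

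**Definition 2.1 (Comonotonicity).** Write $\Delta f=f(s)-f(s')$, where $s,s'$ are drawn independently from $\mu$. Two functions $f,g$ are *comonotone* if $\Delta f\,\Delta g\ge0$ almost surely.

### 2.3 The TD(λ) Operator

Fix $\lambda\in[0,1)$. The TD(λ) operator is $\mathcal T^{(\lambda)}V=R^{(\lambda)}+\gamma P_T^{(\lambda)}V$, where

$$R^{(\lambda)}=(I-\lambda\gamma P_T)^{-1}R,\qquad P_T^{(\lambda)}=(1-\lambda)\sum_{m\ge0}(\lambda\gamma)^mP_T^{m+1}.$$

With $G=(1-\lambda)\gamma/(1-\lambda\gamma)<1$, put

$$L:=I-\gamma P_T^{(\lambda)}=(I-\lambda\gamma P_T)^{-1}(I-\gamma P_T)=I-G\tilde P. \tag{1}$$

Here $\tilde P$ is an average of powers of $P_T$, so it is a Markov operator preserving $\mu$. In particular $L1=1-G$.

## 3 Projected Equation Methods

Let $\Psi$ be a set of $n\ge k$ linearly independent *test functions* in $L^2(\mathcal S,\mu)$. Let $\mathcal F$ be their span and $\mathcal F_0$ its mean-zero part.

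**Definition 3.1 (Natural Algorithms [HYM19]).** The natural algorithm $(\Phi,\Psi)$ seeks $\hat V\in\mathcal V$ such that $\mathcal T^{(\lambda)}\hat V-\hat V$ is orthogonal to $\mathcal F$.

For the coefficient vector $\theta\in\mathbb R^k$ of $\hat V$, this is the system

$$(A-\gamma B)\theta=b. \tag{2}$$

The entries of $A$, $B$ and $b$ are $\langle f,\varphi\rangle_\mu$, $\langle f,P_T^{(\lambda)}\varphi\rangle_\mu$ and $\langle f,R^{(\lambda)}\rangle_\mu$, for $f\in\Psi$ and $\varphi\in\Phi$. If $n=k$ and $A$ is invertible, (2) reads $\hat V=\Pi\mathcal T^{(\lambda)}\hat V$, where $\Pi$ projects onto $\mathcal V$ along $\mathcal F^\perp$.

**Definition 3.2 (On-Policy Convergence).** The algorithm $(\Phi,\Psi)$ *converges on-policy* if $A-\gamma B$ has trivial kernel in every environment and for every $\gamma\in[0,1)$.

This is the absence of *ambiguity* in the sense of [HYM19, Lemma A.1]. A representable value function always solves (2), and it is the only solution when the kernel is trivial. If instead $L\varphi\perp\mathcal F$ for some $0\neq\varphi\in\mathcal V$, the rewards $0$ and $(I-\gamma P_T)\varphi$ give the same $A,B,b$ but have the different value functions $0$ and $\varphi$.

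The test functions may depend on $\Phi$, $\mu$ and $\lambda$, but not on $T$ or $\gamma$. This excludes Bellman residual minimization, whose test functions involve $P_T$ [Sch10].

**Definition 3.3 (TD Type).** An algorithm with $n=k$ is of *TD type* if $\mathcal F_0=\mathcal V_0$.

TD(λ) itself is the case $\mathcal F=\mathcal V$. We have $L1\perp\mathcal V_0$ and $\langle\varphi,L\varphi\rangle_\mu\ge(1-G)\|\varphi\|_\mu^2$, so the equations from $\mathcal V_0$ determine $\hat V$ up to a constant. Hence an algorithm of TD type returns the TD(λ) solution plus a constant in every environment, whether or not $V$ is representable.

## 4 A Counter-Example to the Need for Orthogonality

Take $\mathcal S=[-1,1]$, any $\mu$, and

$$\Phi=\{1,s,s^2\},\qquad\Psi=\{1,e^s,e^{-s}\}.$$

Up to a scalar and an additive constant, a non-constant $\varphi\in\mathcal V$ is either $s$ or $(s-c)^2$. The function $e^s$ increases with the first, and $\cosh(s-c)$ increases with the second. Both lie in $\mathcal F$. After centring, we obtain a non-zero $f\in\mathcal F_0$ that is comonotone with $\varphi$.

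A chain that preserves $\mu$ cannot increase the correlation of a comonotone pair (Lemma A.1). Therefore

$$\langle f,L\varphi\rangle_\mu\ge(1-G)\langle f,\varphi\rangle_\mu>0. \tag{3}$$

Constants are detected by the test function $1$. So this algorithm converges on-policy, although it is not of TD type and the features have no flat extrema. With two features the same argument applies to $\Psi=\{1,h(\phi_1)\}$ for any bounded, strictly increasing $h$.

## 5 Main Results

By a *conic* we mean the zero set in $\mathbb R^2$ of a non-zero polynomial of degree at most two.

**Theorem 5.1 (Uniqueness of TD).** *Let Assumption 1 hold and let $n=k$. Suppose that $k\ge4$, or that $k=3$ and $\phi(\mathcal S)$ lies on no conic. Then $(\Phi,\Psi)$ converges on-policy if and only if it is of TD type.*

Section 4 shows that the statement fails for $k=2$, and for $k=3$ without the condition on conics. Once $s^3$ is added to the features of that example, only algorithms of TD type converge.

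A singular matrix might be dismissed as a coincidence. The next result, which does not need Assumption 1, shows that the determinant in fact changes sign.

**Theorem 5.2 (Divergence).** *Let $n=k$ and let $A$ be invertible. If $(\Phi,\Psi)$ does not converge on-policy, there are a regular $T$ and $\gamma_0<1$ such that for all $\gamma\in[\gamma_0,1)$:*

1. *The iteration $\hat V\mapsto\Pi\mathcal T^{(\lambda)}\hat V$ has a real eigenvalue greater than one.*
2. *For every invertible gain matrix $M$, the mean flow $\dot\theta=M(b-(A-\gamma B)\theta)$ is exponentially unstable for $T$ or for the independent chain $T_0(s'|s)=\mu(s')$.*

The reward plays no role here, so the value function may be taken to be zero.

**Corollary 5.3 (State Weightings).** *Let the features be as in Theorem 5.1, and let $\omega$ be a bounded, positive, non-constant measurable function. Then $(\Phi,\omega\Phi)$ does not converge on-policy, and Theorem 5.2 applies to it.*

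For $\lambda=0$ this covers dividing the step size by the squared norm of the feature vector, unless that norm is constant. It also covers sampling from any density proportional to $\omega\mu$. In contrast to [TVR97, Theorem 3], the features and the stationary distribution are prescribed in advance.

### 5.1 More Equations than Features

Natural algorithms may use $n>k$ test functions. Adding equations to those of TD(λ) preserves convergence. The following theorem determines what it takes to do without them.

**Theorem 5.4 (Quadratic Gap).** *Let Assumption 1 hold, and let the derivative of $\phi$ have rank at least two at every interior state.*

1. *$(\Phi,\Psi)$ converges on-policy if and only if $\mathcal F\ne\mathcal F_0$ and, for every non-constant $\varphi\in\mathcal V$, there is a non-constant polynomial $h$, non-decreasing on the range of $\varphi$, with $h(\varphi)\in\mathcal F_0$.*
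2. *Suppose also that no non-zero polynomial vanishes on $\phi(\mathcal S)$. Then the least $n$ for which some algorithm with $\mathcal V_0\not\subset\mathcal F_0$ converges on-policy is*
$$n=\frac{k(k+1)}2-1.$$

**Example 1.** Both hypotheses hold when $\phi(s)=s$ and $p\ge2$. They also hold for $\phi_i(s)=\exp(\nu_i^\top s)$ when the vectors $\nu_i$ are rationally independent and not all parallel. With $k=100$ such features, every convergent system of fewer than $5049$ equations contains all the centred TD equations.

## 6 Framework of Analysis

Our results rest on a criterion in which neither $T$, $\gamma$ nor $\lambda$ appears. It holds for arbitrary bounded features.

**Theorem 6.1 (Comonotonicity Criterion).** *$(\Phi,\Psi)$ converges on-policy if and only if $\mathcal F\neq\mathcal F_0$ and every non-constant $\varphi\in\mathcal V$ is comonotone with some non-zero $f\in\mathcal F_0$. If this fails, then for every $\gamma$ close enough to one, $A-\gamma B$ has a non-trivial kernel for some regular $T$.*

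**Example 2.** Flat extrema provide one way to meet the criterion. Consider state aggregation, with one non-negative test function of mean one supported in each cell. Given $\varphi$, subtract the test function of a cell where $\varphi$ is smallest from that of a cell where it is largest. The difference is comonotone with $\varphi$. Thus some restriction on the features is needed in Theorem 5.1.

To build environments we use Dirichlet forms, which are known to govern TD on reversible chains [Oll18]. Let $\mathcal Q$ be the set of symmetric measurable functions $q>0$ on $\mathcal S^2$ that are bounded and bounded away from zero. Put

$$\mathcal E_q(f,g)=\tfrac12\,\mathbb E\big[q(s,s')\,\Delta f\,\Delta g\big],$$

applied entrywise to vector-valued functions. Lemma A.3 shows that every such form is approximated, up to scale, by $\langle f,Lg\rangle_\mu$ in a regular environment.

## 7 Theorem 5.1 Proof Idea

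Let $\psi=(\psi_1,\dots,\psi_d)^\top$ be a basis of $\mathcal F_0$. By Theorem 6.1, each ordering of the states by a linear function of $\phi$ is compatible with an ordering by a linear function of $\psi$. For finite point sets, such orderings are the sweeps studied in [PP21]. Because $n=k$, the correspondence also runs from $\psi$ to $\phi$. This forces $\psi$ to be continuous and gives the following property.

**Definition 7.1 (Chord Property).** A pair $(x,y)$ of maps from a common set into $\mathbb R^d$ has the *chord property* if, whenever $d$ chords $x(t_i)-x(t_i')$ are linearly dependent, so are the chords $y(t_i)-y(t_i')$.

We restrict $(\phi,\psi)$ to an analytic curve of states. In the plane, the chord property says that parallel chords correspond to parallel chords. Averaging over parallel chords shows that $\psi$ is smooth. A Taylor expansion then shows that the two curves are affinely equivalent unless the feature curve is a conic. In higher dimensions we project along chords, and a generic such projection of a space curve is not a conic.

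The smooth planar step is, in geometric form, Losonczi's solution of the equality problem for Cauchy means [Los03, LPZ21]. Smoothing by integration is a standard device for functional equations [Jár05]. We include both arguments in the form that we need.

## 8 Conclusion

For four or more analytic features, the on-policy guarantee of TD(λ) characterizes it among projections, up to an additive constant. Under the hypotheses of Theorem 5.4, dispensing with its equations takes quadratically many others.

It is essential that all discount factors are allowed, since for a fixed $\gamma$ any projection with $G\|\Pi\|_\mu<1$ gives a contraction. We have not estimated $\gamma_0$ in terms of the distance from $\Pi$ to the algorithms of TD type. We have also not listed all convergent algorithms in the conic case, and Theorem 5.4 does not cover one-dimensional state spaces.

## A Supporting Results

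**Lemma A.1.** *Let $f,g\in L^2(\mathcal S,\mu)$ be non-constant and comonotone. Then $\operatorname{Cov}(f,g)>0$, and $\operatorname{Cov}(f,Pg)\le\operatorname{Cov}(f,g)$ for every Markov kernel $P$ preserving $\mu$.*

*Proof.* Hoeffding's identity [Leh66, Lemma 2] states that

$$\operatorname{Cov}(X,Y)=\iint\big(\Pr[X>u,Y>u']-\Pr[X>u]\Pr[Y>u']\big)\,du\,du'.$$

Take $X=f(s)$ and $Y=g(s')$, where $s\sim\mu$ and $s'\sim P(\cdot|s)$. The joint probability is at most $\min(\mu[f>u],\mu[g>u'])$. Comonotonicity makes these two sets nested up to null sets, so equality holds when $s'=s$. In that case the integrand is non-negative, and it is positive whenever both measures lie in $(0,1)$. ∎

**Lemma A.2.** *Let $g\in L^2$ be non-constant. Let $\psi:\mathcal S\to\mathbb R^m$ have $L^2$ components that are linearly independent modulo constants, and put $\mathcal C=\{\mathcal E_q(\psi,g):q\in\mathcal Q\}$. If $g$ is comonotone with $v^\top\psi$ for some $v\ne0$, then $0\notin\mathcal C$. Otherwise $0$ is an interior point of $\mathcal C$.*

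*Proof.* In the first case, $\mathcal E_q(v^\top\psi,g)\ge(\inf q)\operatorname{Cov}(v^\top\psi,g)>0$.

The set $\mathcal C$ is convex. If $0$ is not an interior point, some $v\neq0$ satisfies $\mathcal E_q(v^\top\psi,g)\ge0$ for all $q$. Take $q=\varepsilon+\mathbf 1\{\Delta(v^\top\psi)\Delta g<0\}$ and let $\varepsilon\to0$. This shows that $v^\top\psi$ and $g$ are comonotone. ∎

**Lemma A.3.** *Let $\mathcal H$ be the convex hull of finitely many elements of $\mathcal Q$. Let finitely many $f_i,g_j\in L^2$ and $\eta>0$ be given. There are $c>0$, $\gamma_0<1$ and regular densities $T_q$, affine in $q\in\mathcal H$, whose operators $L_{q,\gamma}$ from (1) are continuous in $q$ and satisfy*

$$|c\langle f_i,L_{q,\gamma}g_j\rangle_\mu-\mathcal E_q(f_i,g_j)|<\eta\qquad\text{for all }i,j,\ q\in\mathcal H,\ \gamma\in[\gamma_0,1).$$

*Proof.* Formula (1) defines $L(P,\gamma)$ for every non-expansion $P$ and every $\gamma\in[0,1]$. Since $\lambda<1$, its power series shows that $L$ is Lipschitz in $(P,\gamma)$ and continuous under strong convergence of $P$.

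Let $K_qf(s)=\int q(s,s')(f(s)-f(s'))\mu(s')\,ds'$, so that $\langle f,K_qg\rangle_\mu=\mathcal E_q(f,g)$. For small $\varepsilon$, the operator $P_q=I-\varepsilon K_q$ is self-adjoint and Markov. As $\varepsilon\to0$,

$$\frac{1-\lambda}{\varepsilon}L(P_q,1)=\Big(I+\frac{\lambda\varepsilon}{1-\lambda}K_q\Big)^{-1}K_q\longrightarrow K_q$$

in norm, uniformly on $\mathcal H$. Fix $\varepsilon$ so that the error is below $\eta/3$, and put $c=(1-\lambda)/\varepsilon$.

To obtain a density, let $C$ be the conditional expectation given a finite grid on $\mathcal S$. On a pair of cells $U\times U'$, the Markov operator $CP_qC$ has kernel

$$\frac{\langle\mathbf 1_U,P_q\mathbf 1_{U'}\rangle_\mu}{\mu[U]\,\mu[U']}\ge\varepsilon\inf q$$

relative to $\mu$. It therefore comes from a regular $T_q$.

As the mesh tends to zero, $C\to I$ strongly. So $\langle f_i,L(CP_qC,1)g_j\rangle_\mu\to\langle f_i,L(P_q,1)g_j\rangle_\mu$, and the Lipschitz bound makes this uniform on the compact set $\mathcal H$. Fix a grid, and then $\gamma_0$, each contributing an error below $\eta/3$. ∎

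**Lemma A.4.** *Let Assumption 1 hold with $d\ge2$. Let $\psi:\mathcal S\to\mathbb R^d$ have $L^2$ components that are linearly independent modulo constants. Suppose each $\varphi_w$ with $w\neq0$ is comonotone with $v^\top\psi$ for some $v\ne0$. Then $\psi$ has a continuous version, and for this version $(\phi,\psi)$ has the chord property.*

*Proof.* Call non-zero vectors $w,v$ *partners* if $\varphi_w$ and $v^\top\psi$ are comonotone. By Lemma A.2, the square matrix $N(q)=\mathcal E_q(\psi,\phi^\top)$ is injective for every $q\in\mathcal Q$. Hence so is its transpose. Lemma A.2, with the roles of $\phi$ and $\psi$ exchanged, shows that every $v\ne0$ has a partner as well.

Let $Z\subset\mathcal S\times\mathbb R^d$ be the support of the law of $(s,\psi(s))$. Its projection to $\mathcal S$ has full measure. Non-zero $w,v$ are partners exactly when

$$(\varphi_w(s)-\varphi_w(s'))\;v^\top(y-y')\ge0\quad\text{for all }(s,y),(s',y')\in Z. \tag{4}$$

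In particular, non-zero limits of partners are partners.

*Step 1: $Z$ is bounded.* Otherwise there are $(s_j,y_j)\in Z$ with $s_j\to s_*$, $|y_j|\to\infty$ and $y_j/|y_j|\to e$. Let $w$ be a partner of $v$. By (4), $s_*$ maximizes $\varphi_w$ if $v^\top e>0$, and minimizes it if $v^\top e<0$.

Now take $0\ne v\perp e$. Limits of unit partners of $v\pm\varepsilon e$ give partners $w^\pm$ of $v$ such that $s_*$ maximizes $\varphi_{w^+}$ and minimizes $\varphi_{w^-}$. Level sets are null. So for a.e. $s$ and all large $j$,

$$\varphi_{w^+}(s)<\varphi_{w^+}(s_j),\qquad\varphi_{w^-}(s)>\varphi_{w^-}(s_j).$$

By (4), $v^\top\psi(s)=v^\top y_j$ for all large $j$. Thus $v^\top\psi$ is a.e. constant, a contradiction.

*Step 2: $Z$ is a graph.* Suppose $(s_*,y),(s_*,y')\in Z$ with $y\ne y'$. Since $d\ge2$, some $(s,z)\in Z$ has $z$ off the line through $y$ and $y'$. Choose $v$ with $v^\top y<v^\top z<v^\top y'$, and a partner $w$.

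The set $\{v^\top y<v^\top\psi<v^\top y'\}$ has positive measure. By (4), $\varphi_w=\varphi_w(s_*)$ a.e. on it, a contradiction. So $Z$ is a compact graph over all of $\mathcal S$, and it defines a continuous version of $\psi$.

*Step 3: the chord property.* Let $w,v$ be partners, put $f=v^\top\psi$, and suppose $\varphi_w(s)=\varphi_w(s')$. If $f(s)<f(s')$, the open set $\{f(s)<f<f(s')\}$ is non-empty by connectedness, and (4) makes $\varphi_w$ constant on it. This is impossible, so by symmetry $f(s)=f(s')$.

Given $d$ dependent chords of $\phi$, choose $w\neq0$ orthogonal to them. A partner of $w$ is then orthogonal to the corresponding chords of $\psi$. ∎

**Lemma A.5.** *Let $J$ be an open interval. Let $x:J\to\mathbb R^2$ be analytic with image on no conic, and let $y:J\to\mathbb R^2$ be continuous with image on no line. If $(x,y)$ has the chord property, then $y$ is an affine function of $x$.*

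*Proof.* By analyticity, no sub-arc of $x$ lies on a conic, and in particular none lies on a line.

*Step 1: continuation.* We prove two statements.

- (a) If $y$ is non-constant on an interval, its image there lies on no line.
- (b) If $y=Mx+z$ on a non-degenerate interval, with $M$ invertible, then this holds on $J$.

Let $I\subset J$ be a non-degenerate interval and $t_1\in I$. Call an interior point $r$ of $I$ *admissible* if $\det(x(r)-x(t_1),x'(r))\ne0$. Admissible points are dense, because no sub-arc of $x$ lies on a line. For admissible $r$ and all $t$ near $t_1$, the implicit function theorem gives $r'$ near $r$ with $x(r')-x(t_1)$ parallel to $x(r)-x(t)$. Hence

$$\det\big(y(r')-y(t_1),\;y(r)-y(t)\big)=0. \tag{5}$$

For (a), suppose $y$ is non-constant on $I$ with values in a line $\ell$, and take $I$ maximal. Then $I\neq J$, so $I$ has an endpoint $t_1\in J$, and $t_1\in I$ by continuity. Choose an admissible $r$ with $y(r)\ne y(t_1)$. By (5), $y(t)\in\ell$ for all $t$ near $t_1$, contradicting maximality.

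For (b), we may assume $y=x$ on a maximal interval $I$ with an endpoint $t_1\in J$. By (5), $y(t)$ lies on the line through $x(r)$ and $x(t)$. Two admissible points $r$ with independent $x(r)-x(t_1)$ give $y(t)=x(t)$ near $t_1$. This again contradicts maximality.

*Step 2: smoothness.* The zeros of $\det(x',x'')$ are isolated, and $y$ is continuous and non-constant. So there is a point where this determinant is non-zero and $y$ is not locally constant. After a linear change of coordinates and a reparametrization, $x(t)=(t,g(t))$ with $g''>0$ on an open interval $I$ around that point. The slope $(g(r)-g(t))/(r-t)$ has positive partial derivatives in both variables.

Fix $t_0,r_0\in I$ with $y(r_0)\neq y(t_0)$, and let $\sigma_0$ be the slope of the corresponding chord of $x$. For $(t,\sigma)$ near $(t_0,\sigma_0)$, let $r(t,\sigma)$ be the other end of the chord of $x$ from $t$ with slope $\sigma$. This function is smooth, with non-zero partial derivatives. Let $\rho$ and $\tilde\rho$ be smooth probability densities supported near $t_0$ and $\sigma_0$, and define

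$$\beta(\sigma)=\int\rho(t)\big[y(r(t,\sigma))-y(t)\big]dt,\qquad\bar\beta=\int\tilde\rho(\sigma)\beta(\sigma)\,d\sigma.$$

Changing variables from $t$ to $r$ in the first term shows that $\beta$ is smooth.

For fixed $\sigma$, the vectors in brackets are pairwise dependent by the chord property. So each of them has zero determinant with $\beta(\sigma)$. Integrating over $\sigma$ gives

$$\det(\bar\beta,y(t))=\int\tilde\rho(\sigma)\det\big(\beta(\sigma),y(r(t,\sigma))\big)\,d\sigma.$$

Changing variables from $\sigma$ to $r$ shows that the right side is smooth in $t$ near $t_0$.

By shrinking the supports, $\bar\beta$ can be made arbitrarily close to $y(r_0)-y(t_0)$. By (a), two choices of $r_0$ give independent vectors $\bar\beta$. Hence $y$ is $C^\infty$ on $I$.

*Step 3: expansion.* By (a), we may shrink $I$ so that $\det(y',y'')\ne0$ on it. Reparametrize so that $\det(x',x'')$ is constant. Then, for smooth scalar functions $\kappa,\tilde\kappa,\alpha$,

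$$x'''=-\kappa x',\qquad y'''=\alpha y''-\tilde\kappa y'.$$

For $z\in\{x,y\}$, fixed $t$ and small $\varepsilon$, let $\delta_z$ be the unique small number with $z'(t+\delta_z)$ parallel to $z(t+\varepsilon)-z(t-\varepsilon)$. The tangent of $x$ at $t+\delta_x$ is a limit of shrinking chords exactly parallel to it. The chord property therefore gives $\delta_x=\delta_y$.

Now

$$\frac{z(t+\varepsilon)-z(t-\varepsilon)}{2\varepsilon}=z'+\frac{\varepsilon^2}{6}z'''+\frac{\varepsilon^4}{120}z^{(5)}+\frac{\varepsilon^6}{5040}z^{(7)}+O(\varepsilon^8).$$

In the basis $z'(t),z''(t)$, the second coordinate of this vector divided by the first equals $\delta_z+O(\delta_z^2)$. Thus $\delta_x=O(\varepsilon^4)$ and $\delta_y=\alpha\varepsilon^2/6+O(\varepsilon^4)$, so $\alpha\equiv0$.

Differentiating $x'''=-\kappa x'$ gives $x^{(5)}=(\kappa^2-\kappa'')x'-2\kappa'x''$. The $x''$-coordinate of $x^{(7)}$ is $6\kappa\kappa'-4\kappa'''$. Hence

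$$\delta_x=-\frac{\kappa'}{60}\varepsilon^4-\frac{\kappa'''+2\kappa\kappa'}{1260}\varepsilon^6+O(\varepsilon^8),$$

and the same formula holds for $\delta_y$ with $\tilde\kappa$. Comparing coefficients shows that $\tilde\kappa-\kappa$ is constant and that $(\tilde\kappa-\kappa)\kappa'\equiv0$.

If $\kappa$ were constant, $x(I)$ would lie on an ellipse, a parabola or a hyperbola. So $\tilde\kappa=\kappa$. The components of $x'$ and those of $y'$ are then two bases of the solutions of $u''=-\kappa u$. Thus $y'=Mx'$ on $I$ with $M$ invertible, and (b) completes the proof. ∎

**Lemma A.6.** *Let $d\ge3$. Let $x:J\to\mathbb R^d$ be analytic and $y:J\to\mathbb R^d$ continuous, with neither image in an affine hyperplane. If $(x,y)$ has the chord property, then $y$ is an affine function of $x$.*

*Proof.* We use induction on $d$. Consider corresponding chords $a=x(t)-x(t')$ and $\tilde a=y(t)-y(t')\ne0$. Since $\tilde a$ extends to a basis of chords of $y$, we have $a\ne0$.

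Project $x$ along $a$ and $y$ along $\tilde a$. The resulting curves affinely span $\mathbb R^{d-1}$. They have the chord property, as one sees by appending $(t,t')$ to any $d-1$ pairs. If the projected $y$ is affine in the projected $x$, then $v^\top y$ is affine in $x$ for all $v\perp\tilde a$. Two such pairs with independent $\tilde a$ prove the lemma.

For $d\ge4$ the induction hypothesis applies to every pair. For $d=3$ we use Lemma A.5. By continuity of $y$, it suffices to show that the projection of $x$ lies on no conic for a dense set of pairs $(t,t')$.

By analyticity there is $t_0$ at which $x',x'',x'''$ are independent. Complete $x'(t_0)$ to a basis by $e_1,e_2$. For $a\in\mathbb R^3$ put $\xi_i=\det(a,e_i,x)$. Let $D(a)$ be the Gram determinant of

$$1,\ \xi_1,\ \xi_2,\ \xi_1^2,\ \xi_1\xi_2,\ \xi_2^2$$

on a compact interval around $t_0$. This is a homogeneous polynomial in $a$. If $D(a)\ne0$, the projection of $x$ along $a$ lies on no conic.

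The projection along $x'(t_0)$ has affine coordinates that vanish to orders $2$ and $3$ at $t_0$. Their six monomials have the distinct orders $0,2,3,4,5,6$, so $D(x'(t_0))\neq0$. By homogeneity, the analytic function $D(x(t)-x(t'))$ is non-zero for distinct $t,t'$ near $t_0$. It is therefore non-zero on a dense subset of $J^2$. ∎

## B Omitted Proofs

### Theorem 6.1 Proof

Suppose the condition holds. A non-zero constant $\varphi$ has $L\varphi=(1-G)\varphi$, which is not orthogonal to $\mathcal F$. For non-constant $\varphi$, Lemma A.1 and (1) give (3). So the kernel is trivial.

Conversely, if $\mathcal F=\mathcal F_0$, then $L1\perp\mathcal F$ in every environment. Otherwise choose $f_0\in\mathcal F$ of mean one and a basis $\psi$ of $\mathcal F_0$. Let $\varphi$ be a non-constant function for which the condition fails.

By Lemma A.2, there is a simplex $\Sigma\subset\mathbb R^{n-1}$ with vertices $\mathcal E_{q_i}(\psi,\varphi)$ that contains a ball of some radius $r>0$ around $0$. For $z\in\Sigma$, let $q(z)$ be the corresponding convex combination of the $q_i$. By Lemma A.3, for every $\gamma\in[\gamma_0,1)$ the continuous map

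$$\Gamma(z)=c\langle\psi,L_{q(z),\gamma}\varphi\rangle_\mu$$

satisfies $|\Gamma(z)-z|<r$. So $z\mapsto z-\Gamma(z)$ maps $\Sigma$ into itself, and Brouwer's theorem gives a zero of $\Gamma$.

In the corresponding regular environment, $L\varphi\perp\mathcal F_0$. The non-zero function $\bar\varphi=\varphi-\langle f_0,L\varphi\rangle_\mu/(1-G)$ then satisfies $L\bar\varphi\perp\mathcal F$. ∎

### Theorem 5.1 Proof

An algorithm of TD type meets the criterion of Theorem 6.1 with $f=\varphi-\mathbb E\varphi$.

Conversely, suppose the algorithm converges on-policy. By Theorem 6.1, $\mathcal F_0$ has dimension $d$, and Lemma A.4 applies to a basis $\psi$ of it. Choose a finite set $\mathcal S_0$ of interior states whose images under $\phi$ and under $\psi$ both affinely span $\mathbb R^d$. If $d=2$, also arrange that $\phi(\mathcal S_0)$ lies on no conic.

Let $s$ be any interior state. The interior of $\mathcal S$ is analytically diffeomorphic to $\mathbb R^p$, so polynomial interpolation gives an analytic curve in it through $\mathcal S_0\cup\{s\}$. By Lemma A.5 or A.6, $\psi=M\phi+z$ along this curve.

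The pair $(M,z)$ is determined by $\mathcal S_0$, so it does not depend on $s$. Thus $\mathcal F_0\subset\mathcal V_0$, and the dimensions agree. ∎

### Theorem 5.2 Proof

Since $A$ is invertible, $\mathcal F\ne\mathcal F_0$. Use a basis $(f_0,\psi)$ of $\mathcal F$ as in the proof of Theorem 6.1, and put $N(q)=\mathcal E_q(\psi,\phi^\top)$. The matrices $A$ and $A-\gamma B$ are block triangular, with

$$\det A=\det N(1),\qquad\det(A-\gamma B)=(1-G)\det\langle\psi,L\phi^\top\rangle_\mu. \tag{6}$$

Choose the sign of $\psi_1$ so that $\det A>0$. By Theorem 6.1 and Lemma A.2, $\det N(q_0)=0$ for some $q_0\in\mathcal Q$.

Draw $d$ independent pairs $(s_i,s_i')$, and let $a_i$ and $\tilde a_i$ be their chords under $\phi$ and $\psi$. The Cauchy–Binet formula gives

$$\det N(q)=\frac1{2^d\,d!}\,\mathbb E\Big[\det(a_1,\dots,a_d)\det(\tilde a_1,\dots,\tilde a_d)\prod_iq(s_i,s_i')\Big].$$

Comparing $q=1$ with $q=q_0$ shows that the product of the two determinants is negative with positive probability. Fix points $(a_i,\tilde a_i)$ in the support of the law of $(\Delta\phi,\Delta\psi)$ for which it is negative.

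Let $U_i$ be the symmetric event that $(\Delta\phi,\Delta\psi)$ is within $\varepsilon$ of $\pm(a_i,\tilde a_i)$, and put $q=\varepsilon+\sum_i2\,\mathbf 1_{U_i}/\Pr[U_i]$. As $\varepsilon\to0$, the matrix $N(q)$ tends to $\sum_i\tilde a_ia_i^\top$, whose determinant is negative. Fix a small $\varepsilon$. Lemma A.3 and (6) give a regular $T$ with $\det(A-\gamma B)<0$ for all $\gamma\in[\gamma_0,1)$.

Thus $\det(I-\gamma A^{-1}B)<0$, so the iteration matrix $\gamma A^{-1}B$ has a real eigenvalue above one.

For $T_0$, (6) gives $\det(A-\gamma B)=(1-G)\det A>0$. So for one of the two chains, $M(A-\gamma B)$ has negative determinant and hence a negative real eigenvalue. ∎

### Corollary 5.3 Proof

The matrix $A$ is positive definite, so only non-convergence needs proof. Put $\xi=\phi-\mathbb E[\omega\phi]/\mathbb E[\omega]$. Then $\omega\xi$ is a basis of $\mathcal F_0$. If the algorithm converged, Theorem 5.1 would give a matrix $M$ and a vector $z$ with

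$$(\omega I-M)\xi=z\quad\text{a.e.}$$

Suppose $\omega$ equals a constant $\tau$ on a set of positive measure. Since non-constant elements of $\mathcal V$ have null level sets, $M=\tau I$ and $z=0$. Then $\omega=\tau$ a.e., which is excluded.

So $\omega I-M$ is a.e. invertible, and $\xi=\pi(\omega)/\det(\omega I-M)$ for a vector $\pi$ of $d$ polynomials of degree less than $d$. These polynomials are linearly independent, because the components of $\xi$ are. Hence $w^\top\xi=1/\det(\omega I-M)$ a.e. for some $w$.

As $\omega$ is bounded, the continuous function $w^\top\xi$ stays away from zero. It therefore has constant sign, which contradicts $\mathbb E[\omega\xi]=0$. ∎

### Theorem 5.4 Proof

**Part 1.** Sufficiency follows from Theorem 6.1. For necessity, that theorem gives $\mathcal F\neq\mathcal F_0$ and, for each $w\ne0$, a non-zero $f_w\in\mathcal F_0$ comonotone with $\varphi_w$.

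The law of $\varphi_w$ has no atoms. So $f_w=h_w(\varphi_w)$ a.e., where $h_w$ is the quantile function of $f_w$ composed with the distribution function of $\varphi_w$. This $h_w$ is non-decreasing and finite on the interior of the range of $\varphi_w$.

Among sets $W\subset\mathbb R^d\setminus\{0\}$ with null complement, choose one that minimizes the dimension of $\mathcal F^*=\operatorname{span}\{f_w:w\in W\}$. Removing a null set from $W$ does not change this span.

*Step 1: elements of $\mathcal F^*$ are analytic in the interior.* We use two facts about the analytic wave front set [Hör90, Theorems 8.4.5 and 8.5.1].

- A distribution is analytic near $s_0$ exactly when its analytic wave front set has no point over $s_0$.
- If $\varphi$ is analytic, $\nabla\varphi(s_0)\ne0$ and $h$ is integrable near $\varphi(s_0)$, then the analytic wave front set of $h(\varphi)$ over $s_0$ lies in the line $\mathbb R\nabla\varphi(s_0)$.

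Fix an interior state $s_0$. By the rank hypothesis, the vectors $w$ for which $\nabla\varphi_w(s_0)$ lies in a given line through the origin form a proper subspace. So $\mathcal F^*$ is spanned by finitely many $f_w$ with $\nabla\varphi_w(s_0)\ne0$. It is also spanned by a second such family whose gradients avoid all the lines of the first.

Over $s_0$, the wave front set of any $f\in\mathcal F^*$ lies in both unions of lines. It contains no zero vector, so it is empty.

*Step 2: $h_w$ is a polynomial for a.e. $w$.* The condition $df\wedge d\varphi_w=0$ is a finite linear system for $f\in\mathcal F^*$, with coefficients linear in $w$. For $w\in W$ it is solved by $f_w$. Fix $w\in W$ at which the system has maximal rank, as it does for a.e. $w$.

Choose an interior state $s_0$ and $e\in\mathbb R^d$ such that $u=\varphi_w$ and $y=\varphi_e$ have independent gradients at $s_0$. Use $u,y$ as the first two local coordinates. By Cramer's rule there is a path $f^t\in\mathcal F^*$, analytic for small $t$, with

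$$f^0=f_w,\qquad df^t\wedge d(u+ty)=0.$$

So near $s_0$ we have $f^t=H(t,u+ty)$ with $H$ analytic. Writing $h=H(0,\cdot)$, we obtain

$$\partial_t^jf^t\big|_{t=0}=h^{(j)}(u)\,y^j+\sum_{i<j}c_{ij}(u)\,y^i$$

for some functions $c_{ij}$. These derivatives lie in $\mathcal F^*$. Those with $h^{(j)}\not\equiv0$ have distinct degrees in $y$, so they are linearly independent. Hence $h$ is a polynomial of degree less than $n$. By analytic continuation $f_w=h(\varphi_w)$ throughout the interior, and we may take $h_w=h$.

*Step 3: all $w$.* Approximate any $w\neq0$ by vectors covered by Step 2. Scale their polynomials to have coefficient vectors of unit length, and pass to a convergent subsequence. The limit $h\ne0$ is non-decreasing on the range of $\varphi_w$, and $h(\varphi_w)\in\mathcal F_0$. It is non-constant because $h(\varphi_w)$ has mean zero. Shifting its argument handles $\varphi_w$ plus a constant.

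**Part 2.** We may identify polynomials in $\phi$ with polynomials in $d\ge2$ variables. Let $\mathcal P_2$ be those of degree at most two, so $\dim\mathcal P_2=\binom{d+2}2=k(k+1)/2$.

*Lower bound.* Suppose the algorithm converges and $\mathcal V_0\not\subset\mathcal F_0$. Put $\bar{\mathcal F}=\mathcal F_0+\mathbb R1$, which has dimension $n$.

Suppose first that $h_w$ has the same degree $j\ge3$ on a set of $w$ that is not null. The powers $\varphi_w^j$ then span all forms of degree $j$, since a non-zero functional annihilating them would give a non-zero polynomial in $w$ vanishing on that set. Hence

$$n-1\ge\binom{d+j-1}{j}\ge\binom{d+2}3\ge\binom{d+2}2-2.$$

Otherwise $\deg h_w\le2$ for a.e. $w$, and by Step 3 we may assume this for all $w\neq0$. Let $\Lambda$ be the quotient map of $\mathcal P_2$ by $\mathcal P_2\cap\bar{\mathcal F}$. The subspace $W_1=\{w:\Lambda\varphi_w=0\}$ is proper. For $w\notin W_1$ the polynomial $h_w$ has degree exactly two, and its vertex $\tau(w)$ satisfies

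$$\Lambda(\varphi_w^2)=2\tau(w)\,\Lambda\varphi_w. \tag{7}$$

By (7), $\tau$ is continuous and odd on $\mathbb R^d\setminus W_1$. Since $h_w$ is monotone, $\tau(w)$ is not interior to the range of $\varphi_w$. So the odd continuous function $\tau(w)-\mathbb E\varphi_w$ never vanishes. This forces $\mathbb R^d\setminus W_1$ to be disconnected, and $W_1$ is a hyperplane.

The squares in (7) span the quadratic forms, so $\Lambda$ has rank one. Hence $n\ge\dim\mathcal P_2-1$ in this case too.

*Construction.* Fix $C>2\max_s|\phi(s)|$, and define a linear functional $\ell$ on $\mathcal P_2$ by

$$\ell(1)=0,\qquad\ell(\phi_i)=\mathbf 1\{i=1\},\qquad\ell(\phi_i\phi_j)=C\,\mathbf 1\{i=j\}.$$

Let $\mathcal F=\ker\ell$. It has dimension $k(k+1)/2-1$ and contains the constants, but it does not contain $\phi_1$.

For $w\ne0$, the polynomial $h(u)=C|w|^2u-w_1u^2$ satisfies $\ell(h(\varphi_w))=0$. On the range of $\varphi_w$,

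$$h'(u)\ge|w|^2\big(C-2\max_s|\phi(s)|\big)>0.$$

Centring $h(\varphi_w)$ and applying Theorem 6.1 shows that this algorithm converges on-policy. ∎

## C List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal S,\ \mu$ | State space and stationary density |
| $k=d+1,\ n$ | Numbers of features and of test functions |
| $\phi,\ \varphi_w$ | Vector of non-constant features, and $w^\top\phi$ |
| $\mathcal V,\ \mathcal F$ | Spans of the features and of the test functions |
| $\mathcal V_0,\ \mathcal F_0$ | Their mean-zero parts |
| $G$ | The λ-weighted discount factor |
| $L$ | The operator $I-\gamma P_T^{(\lambda)}$ |
| $\Delta f$ | $f(s)-f(s')$ for independent $s,s'\sim\mu$ |
| $\mathcal Q,\ \mathcal E_q$ | Positive symmetric weights and their Dirichlet forms |

## References

[BB96] S. J. Bradtke and A. G. Barto. Linear Least-Squares Algorithms for Temporal Difference Learning. *Machine Learning*, 22:33–57, 1996.

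[GB20] D. Ghosh and M. G. Bellemare. Representations for Stable Off-Policy Reinforcement Learning. 2020. arXiv:2007.05520.

[Gor95] G. J. Gordon. Stable Function Approximation in Dynamic Programming. *ICML*, pages 261–268, 1995.

[Hör90] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[HYM19] M. Hutter, S. Yang-Zhao, and S. J. Majeed. Conditions on Features for Temporal Difference-Like Methods to Converge. 2019. arXiv:1905.11702.

[Jár05] A. Járai. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[Kol11] J. Z. Kolter. The Fixed Points of Off-Policy TD. *NIPS*, 2011.

[Leh66] E. L. Lehmann. Some Concepts of Dependence. *Annals of Mathematical Statistics*, 37:1137–1153, 1966.

[Los03] L. Losonczi. Equality of Two Variable Cauchy Mean Values. *Aequationes Mathematicae*, 65:61–81, 2003.

[LPZ21] L. Losonczi, Zs. Páles, and A. Zakaria. On the Equality of Two-Variable General Functional Means. *Aequationes Mathematicae*, 95:1011–1036, 2021.

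[Oll18] Y. Ollivier. Approximate Temporal Difference Learning is a Gradient Descent for Reversible Policies. 2018. arXiv:1805.00869.

[PKBK22] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A Complete Characterization of Linear Estimators for Offline Policy Evaluation. 2022. arXiv:2203.04236.

[PP21] A. Padrol and E. Philippe. Sweeps, Polytopes, Oriented Matroids, and Allowable Graphs of Permutations. 2021. arXiv:2102.06134.

[Sch10] B. Scherrer. Should One Compute the Temporal Difference Fix Point or Minimize the Bellman Residual? The Unified Oblique Projection View. *ICML*, 2010. arXiv:1011.4362.

[TVR96] J. Tsitsiklis and B. Van Roy. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22:59–94, 1996.

[TVR97] J. Tsitsiklis and B. Van Roy. An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

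[WGP25] Z. Wu, A. Greenwald, and R. Parr. A Unifying View of Linear Function Approximation in Off-Policy RL Through Matrix Splitting and Preconditioning. 2025. arXiv:2501.01774.
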